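# Sufficient variable screening with arbitrary controls: the exact size of the blind spot

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for variable screening restrict the dependence among the predictors and the way control variables act on the response. Without such restrictions, any procedure can be made to miss a strong predictor. We show that the failure can be confined to a small set of effect sizes, and we determine how small. We construct weights, from the predictors alone, under which only a few predictors can be associated with any one response. Suppose that $[n/\log n]$ of the $p$ predictors are retained, that an active predictor has conditional variance at least $v$, and that $\log n\ll\log p\ll nv$. The weighted ranking then misses this predictor on a set of effect sizes of expected length at most $\{1+o(1)\}\sqrt{8\log p/(nv)}$. Nothing is assumed about the other predictors or about the controls, which may be unobserved. Neither the rate nor the constant can be improved, even in a correctly specified linear model with independent predictors and no controls. The optimal weights are expensive to compute. A polynomial-time procedure loses a factor of order $\sqrt{\log p}$, and for additive effects a noise-injected Lasso recovers the rate under arbitrary misspecification.

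**MSC2020 subject classifications:** Primary 62G08, 62C20; secondary 62J07.

**Keywords and phrases:** Balancing weights, hidden confounding, minimax constant, sure screening.

## 1. Introduction

A screening procedure has two duties: it must keep the important predictors, and it must return a short list. Since Fan and Lv (2008), the first has usually been secured by assuming a marginal signal. The second is secured by an eigenvalue bound or by an assumed gap between active and inactive predictors (Fan and Song, 2010; Barut, Fan and Verhasselt, 2016). The marginal condition can be removed in well-conditioned linear models (Wang and Leng, 2016). Model-free forward selection instead requires smoothness, together with a condition ensuring that the search does not stall (Azadkia and Chatterjee, 2021; Huang, Deb and Sen, 2022; Chatterjee, Niu and Bhattacharya, 2026). Methods for hidden confounding typically require a few confounders that load on many predictors (Ćevid, Bühlmann and Meinshausen, 2020; Wang and Shah, 2025).

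Ke (2023) set a more ambitious goal: to retain every active predictor, with no model and with arbitrarily many controls. That paper replaces a high-dimensional conditional independence statement by two low-order ones and assesses them with kernel statistics. However, the two statements together say that the response is independent of all predictors and controls. The pair therefore fails for every candidate once any variable matters. The guarantees in that paper assume that active predictors have large utilities and, for the ranking, that inactive ones have smaller utilities. This leaves open what is achievable without such assumptions. The hardness of conditional independence testing (Shah and Peters, 2020) suggests that the answer may be nothing.

A common reply is that harmful cancellations are exceptional. Bühlmann, Kalisch and Maathuis (2010) show that exact cancellations have probability zero in linear models with random coefficients. Finite samples, though, require a quantitative statement, and approximate cancellations can occupy much of a parameter space (Uhler et al., 2013). Smoothed analysis gives quantitative results for sparse models when a product design or a Markov random field is perturbed (Kalai, Samorodnitsky and Teng, 2009; Chandrasekaran and Klivans, 2025). With arbitrary controls there is a second obstacle. Even when nothing cancels, an active predictor may be outranked by any number of confounded inactive ones.

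In this paper, we determine the smallest attainable measure of the effect sizes at which a predictor is missed. The result has four features. First, the only condition on the design is that the predictor in question is not determined by the others. Second, the controls may have any dimension, act through any measurable function, and be unobserved, and no sparsity is needed. Third, the minimax value agrees, including its constant, with that of the ideal problem with independent predictors and no controls. Lastly, nearly the same rate is attainable in polynomial time. We know of no earlier screening guarantee with a bounded list under unrestricted dependence and confounding.

Section 2 develops the method and proves its optimality. Section 3 gives polynomial-time procedures, and Section 4 discusses limitations. Proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants.

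## 2. Screening with arbitrary controls

### 2.1. Methodology

Let $(\mathbf X_i,\mathbf W_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,\mathbf W,Y)$, where $\mathbf X\in\{0,1\}^p$ and $4\le n\le p$. The controls $\mathbf W$ and the response $Y$ take values in arbitrary measurable spaces. A predictor $X_a$ is active if it is dependent on $Y$ given $(\mathbf X_{-a},\mathbf W)$. A *procedure of size* $d$ is a possibly randomized rule returning a set $\widehat{\mathcal A}$ of at most $d$ indices, where $1\le d\le p$.

No procedure succeeds for all models. The following proposition uses the device of Shah and Peters (2020), who hide a variable inside the controls.

**Proposition 1.** *For every procedure of size $d$ and every $q\ge2$, there is a distribution with $\mathbf W\in\{0,1\}^q$, $Y\in\{-1,1\}$ and a single active predictor $X_a$ such that*

1. *switching $X_a$ from $0$ to $1$ raises $E(Y|\mathbf X,\mathbf W)$ by $1/2$;*
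2. *$0.1\le P(X_a=1|\mathbf X_{-a},\mathbf W)\le0.9$ and $\operatorname{Corr}(X_a,Y)=1/8$; and*
3. *$P(a\in\widehat{\mathcal A})\le d/p+2n^2/2^q$.*

Thus a logarithmic number of controls can reduce any procedure to guessing, even when the effect and the marginal signal are both large. We therefore ask for how many values of the effect this can happen.

Fix $v\in(0,1/4]$, $\epsilon\in[0,1/4]$ and a function $\psi$ of the response with $|\psi|\le1$. Let $\{P_t:t\in I\}$ be a measurable family of distributions, indexed by an interval, that share the law of $(\mathbf X,\mathbf W)$. Write $m_t(\mathbf x,\mathbf w):=E_t\{\psi(Y)|\mathbf x,\mathbf w\}$. We call the family an *effect path* for $X_a$ if the following conditions hold.

**(C1)** $E\operatorname{Var}(X_a|X_1,\ldots,X_{a-1})\ge v$.

**(C2)** There is a set $D$ with $P\{(\mathbf X,\mathbf W)\in D\}\le\epsilon v$ and the following property. For all $t>t'$ there are $c_0,c_1\ge0$ with $c_0+c_1=t-t'$ such that, for all $(\mathbf x,\mathbf w)$,
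$$(2x_a-1)\{m_t(\mathbf x,\mathbf w)-m_{t'}(\mathbf x,\mathbf w)\}\ge c_{x_a}\mathbf 1\{(\mathbf x,\mathbf w)\notin D\}.$$

Condition (C1) concerns $X_a$ only, and it follows from the importance of $X_a$. Indeed, the extra sum of squares $E\operatorname{Var}(m_t|\mathbf X_{-a},\mathbf W)$ is at most four times the left side of (C1).

Condition (C2) says that $t$ is an effect size: raising it moves the two levels of $X_a$ apart. It restricts only how the model changes with $t$. An example is
$$m_t(\mathbf x,\mathbf w)=H\{g(\mathbf x,\mathbf w)+tx_a\},$$
where $g$ is any measurable function and $H$ is an unknown nondecreasing link with slope at least one on the relevant range. A smaller slope merely rescales $t$, and $D$ allows occasional saturation. Real predictors are covered by cutting each at a fixed point and counting the original values as part of $\mathbf W$ in the analysis. The index may then be $g+tX_a^\circ$, where $X_a^\circ$ is the original predictor centered at its cut point.

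Both levels of $X_a$ occur outside $D$, so $c_0,c_1\le2$ and $|I|\le4$. We define the *blind measure* of a procedure along a path as
$$\mathcal B:=\int_I P_t(a\notin\widehat{\mathcal A})\,dt.$$
Marginal ranking can be blind along an entire path. Let $Z$ be a hidden fair sign, let $X_a$ be an independent fair bit, and let $Y\in\{-1,1\}$ have conditional mean $Z/2+tX_a$. If every other $2X_j-1$ agrees with $Z$ with probability $3/4$, then $X_a$ has the smallest absolute correlation with $Y$ for all $|t|<1/2$.

### 2.2. Sequential weights

Put
$$\Lambda:=\log(2np)+\frac nd,\qquad \lambda:=\sqrt{\frac{2\Lambda}{nv}},\qquad N:=(1-\lambda)nv.$$
Whenever weights are used we assume $\lambda\le1/10$; otherwise a bound $\mathcal B\le C\lambda$ is trivial. Let $\mathcal C_j$ be the set of $\alpha\in\mathbb R^n$ such that
$$0\le(2X_{ij}-1)\alpha_i\le\frac1N\ \text{ for all } i,\qquad 1-\lambda\le\sum_{i:X_{ij}=x}|\alpha_i|\le2\ \text{ for } x=0,1.$$
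Each such vector defines a weighted comparison of the two levels of $X_j$. For $u\in\{-1,1\}^n$, let
$$T(\alpha,u):=\exp\{-N(e^\lambda-1-\lambda)\}\cosh(N\lambda\langle\alpha,u\rangle).$$

Start with $\Phi_0\equiv1$. For $j=1,\ldots,p$, let $\alpha_j$ be the vector of least Euclidean norm in $\mathcal C_j$ that satisfies the convex constraint
$$\sum_u\Phi_{j-1}(u)T(\alpha,u)\le n\sum_u\Phi_{j-1}(u).\tag{1}$$
Set $\alpha_j=0$ if there is no such vector. Then update
$$\Phi_j(u):=\Phi_{j-1}(u)\left\{1+\frac{T(\alpha_j,u)}{np}\right\}.$$
The function $\Phi_{j-1}$ is large at hypothetical responses that are already associated with many predictors. Constraint (1) prevents $X_j$ from joining them.

Feasibility will be certified by the residuals $X_j-E(X_j|X_1,\ldots,X_{j-1})$. Their absolute values are the overlap weights of Li, Morgan and Zaslavsky (2018). They generally cannot be estimated here, but we only need them to exist.

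Certifying a weighting program by an unknown oracle is familiar from Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). Weights for sequences of treatments are studied by Kallus and Santacatterina (2021). Those methods balance a specified class of functions, whereas no class is specified here. The potential $\Phi_j$ adapts the hyperbolic cosine and pessimistic estimator methods of Spencer (1977) and Raghavan (1988).

### 2.3. Utility measures and deviation bounds

**Theorem 1.** *The weights have the following properties.*

1. *For every design matrix, every $u\in[-1,1]^n$ and every set $S$ of $d$ indices,*
$$\frac1d\sum_{j\in S}|\langle\alpha_j,u\rangle|\le\lambda+\lambda^2.$$
2. *If $X_a$ satisfies (C1), then $P(\alpha_a\in\mathcal C_a)\ge1-2/n$.*

The first statement is deterministic and holds for all responses at once. This is why nothing needs to be known about the controls or the inactive predictors. We use the utility
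$$\widehat w_j:=\Big|\sum_{i=1}^n\alpha_{ji}\psi(Y_i)\Big|.$$
By Theorem 1, its $d$th largest value never exceeds $\lambda+\lambda^2$.

If one does not wish to choose $\psi$, let $K$ be a reproducing kernel with $K(y,y)\le1$ and use
$$\widehat w_j^K:=\Big\{\sum_{i,i'}\alpha_{ji}\alpha_{ji'}K(Y_i,Y_{i'})\Big\}^{1/2}.$$
Grothendieck's inequality states that, for vectors $\phi_i$ in the unit ball of a Hilbert space,
$$\sum_{j\in S}\Big\|\sum_i\alpha_{ji}\phi_i\Big\|\le K_G\max_{u\in\{-1,1\}^n}\sum_{j\in S}|\langle\alpha_j,u\rangle|,$$
where $K_G<1.79$ (Krivine, 1979). Hence the $d$th largest kernel utility is at most $K_G(\lambda+\lambda^2)$.

### 2.4. The screening procedure

Let $\widehat{\mathcal A}$ consist of the $d$ predictors with the largest utilities.

**Theorem 2** (Blind Measure)**.** *Along every effect path,*
$$\mathcal B\le\frac{2\lambda}{1-\epsilon}\left\{1+C\left(\lambda+\Lambda^{-1/2}\right)\right\}.$$
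*For the kernel utility, the same bound multiplied by $K_G$ holds whenever (C2) holds for some $\psi$ in the unit ball of the reproducing kernel Hilbert space.*

The theorem yields sure screening in two forms.

**Corollary 1** (Sure Screening)**.** *Let $|\mathcal A|=s$. Consider a model with parameters $(t_a)_{a\in\mathcal A}$ in which varying any one $t_a$ gives an effect path for $X_a$.*

1. *If the parameters are random, and each has conditional density at most $1/\tau$ given the others, then*
$$P(\mathcal A\subset\widehat{\mathcal A})\ge1-Cs\lambda/\tau.$$
2. *Apply the procedure to $R$ independent samples of size $n$, and keep the predictors that appear in at least $R/4$ lists. At most $4d$ are kept. Each path has a nonrandom interval of length at most $C\lambda$ such that, if every $t_a$ avoids the interval of its path, all of $\mathcal A$ is kept with probability at least $1-se^{-R/25}$.*

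Take $d=[n/\log n]$ and $\tau=n^{-\kappa}$, with $s$ and $v$ fixed. The first statement then gives sure screening under the classical growth condition $\log p=o(n^{1-2\kappa})$. The second resembles the usual minimum signal condition, except that the excluded interval need not be centered at zero.

To state optimality, take $Y\in\{-1,1\}$ and $\psi(y)=y$. Let $\mathcal B^*_\epsilon$ be the infimum, over procedures of size $d$, of the supremum of $\mathcal B$ over all $a$ and all effect paths.

**Theorem 3** (Minimax Optimality)**.**

1. *If $p\ge4d^2$, then $c\min\{1,\lambda\}\le\mathcal B^*_{1/4}\le C\min\{1,\lambda\}$.*
2. *Let $n\to\infty$ with $d\le n$, $\log n+n/d=o(\log p)$ and $\log p=o(nv)$. Then*
$$\mathcal B_0^*=\{1+o(1)\}\sqrt{\frac{8\log p}{nv}}.$$
*The same formula holds if the supremum is restricted to independent predictors of variance $v$, no controls, and $E_t(Y|\mathbf X)=t(X_a-EX_a)$.*

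The second statement covers the customary size $[n/\log n]$. In this regime, arbitrary dependence and confounding can move the blind spot, but to first order they do not enlarge its minimax measure.

## 3. Polynomial-time procedures

Constraint (1) involves $2^n$ terms. This section gives two tractable alternatives.

### 3.1. General effects

Suppose that the path also satisfies $|m_t-m_{t'}|\le B|t-t'|$ for a known $B\ge1$. Put $L:=\log p$ and $\eta:=\min\{v\sqrt n/(20B),\,L\sqrt d\}$.

*Step 1.* For $j=1,\ldots,p$, choose $\alpha_j\in\mathcal C_j$ such that $z_j:=\sqrt N\alpha_j/2$ satisfies $|\langle z_j,z_k\rangle|\le\sqrt{L/N}$ for all $k<j$. Use a fixed rule depending on the first $j$ columns only, and set $\alpha_j=0$ if no choice exists.

*Step 2.* Let $F$ be the logistic distribution function and $F_m:=F-mF(1-F)/2$. Draw $\widetilde Y_i$ from $F_{\psi(Y_i)}$, and put $y:=\widetilde{\mathbf Y}/(4\sqrt n)$.

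*Step 3.* Compute
$$r(y):=\arg\min_{r\in\mathbb R^n}\Big\{\frac12\|y-r\|^2+p^{-2}\sum_j\cosh(\eta\langle z_j,r\rangle)\Big\},$$
and keep the $d$ indices with the largest $|\langle z_j,r(y)\rangle|$.

The work consists of $p$ linear programs and one smooth, strongly convex minimization.

**Theorem 4.** *Along every such effect path, this procedure has*
$$\mathcal B\le\frac C{\sqrt v}\left(\frac{B\log p}{v\sqrt n}+\frac1{\sqrt d}\right).$$

### 3.2. Additive effects

For additive effects, the Lasso removes the extra factor $\sqrt{\log p}$. Here we allow $\mathbf X\in[0,1]^p$. Let $\mathbb X$ be the design matrix and draw $G\sim N(0,I_n)$ independently of the data. Retain the support of a minimizer of
$$\frac12\|\mathbf Y+G-\mathbb X\beta\|^2+\rho\|\beta\|_1,\qquad\rho:=40\sqrt{n\log p}/v.$$
Choose a minimizer whose active columns are linearly independent, so that at most $n$ predictors are kept.

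**Theorem 5.** *Let $Y=tX_a+U$ for $t\in I\subset[-1,1]$, where the joint law of $(\mathbf X,U)$ is fixed and arbitrary. If $|Y|\le1$ for all $t\in I$ and $E\operatorname{Var}(X_a|\mathbf X_{-a})\ge v$, then*
$$\mathcal B\le\frac C{v^2}\sqrt{\frac{\log p}n}.$$

The variable $U$ absorbs the controls, the other predictors and the noise, and it may depend on $X_a$. No restricted eigenvalue, irrepresentability or sparsity condition is used.

## 4. Discussion

Screening with arbitrarily many controls and no model is impossible for every effect size. It is possible for all but a set whose minimax measure equals that of the ideal problem.

Several limitations remain. The location of the exceptional interval is unknown, and Proposition 1 shows that it cannot always be placed at zero. Since enlarging the list preserves our bounds, one may take its union with a model-based list and enjoy both guarantees. We claim neither rank consistency nor false discovery control. The exact constant is attained in exponential time, and we have not shown that the optimal rate is attainable in polynomial time for general paths. We have also not studied numerical performance.

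## Appendix A: Main proofs

### A.1. Proof of Proposition 1

Let $Z$ be a fair sign. Given $Z$, let $\widetilde X_j:=2X_j-1$ be independent signs with mean $Z/2$. Obtain $U$ by flipping $\widetilde X_a$ with probability $1/4$, and let $Y$ be a sign with conditional mean $(\widetilde X_a-2U+Z)/4$.

Partition $\{0,1\}^q$ into four classes of size $J=2^{q-2}$, labeled by the values of $(U,Z)$. Draw $\mathbf W$ uniformly from the class labeled $(U,Z)$. Then $X_a$ is the only active predictor, and statement 1 holds. The conditional odds of $X_a=1$ are $3^{U+Z}$, and $E(Y|\mathbf X,Z)=Z/4$. This gives statement 2 and shows that the law of $(\mathbf X,Y)$ does not depend on $a$.

We may assume $n\le J$, since statement 3 is otherwise trivial. Choose $a$ and the partition uniformly at random. Except with probability $n^2/(2J)$, the $\mathbf W_i$ can be coupled with draws made without replacement within classes. The latter form a uniform tuple of distinct points, independent of $a$ and of all $(\mathbf X_i,Y_i)$. With those draws the data are independent of $a$, so $a$ is retained with probability at most $d/p$. Hence some $a$ and some partition satisfy statement 3. □

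### A.2. Proof of Theorem 1

**Lemma 1.** *Assume (C1), and let $\mathcal G$ be generated by the first $a-1$ columns of the design. Put*
$$\pi_i:=P(X_{ia}=1|\mathcal G),\qquad V:=\sum_i\pi_i(1-\pi_i),\qquad\alpha_i^*:=(X_{ia}-\pi_i)/V.$$
*Then $P(V\ge N,\ \alpha^*\in\mathcal C_a)\ge1-1/n$. On $\{V\ge N\}$, for all $x>0$ and all $\mathcal G$-measurable $u\in[-1,1]^n$,*
$$E\{\exp(Nx\langle\alpha^*,u\rangle)|\mathcal G\}\le\exp\{N(e^x-1-x)\}.\tag{2}$$

*Proof.* The variable $V$ is a sum of independent $[0,1]$ variables, and $EV\ge nv$. By the Chernoff bound, $P(V<N)\le e^{-\lambda^2nv/2}=e^{-\Lambda}$.

On $\{V\ge N\}$, the coordinate constraints of $\mathcal C_a$ hold. Given $\mathcal G$, each of $\sum_iX_{ia}(1-\pi_i)$ and $\sum_i(1-X_{ia})\pi_i$ is a sum of independent $[0,1]$ variables with total mean $V$. Each is below $(1-\lambda)V$ with probability at most $e^{-\lambda^2V/2}$, and above $2V$ with probability at most $e^{-V/3}$. Both bounds are at most $e^{-0.9\Lambda}$. The total failure probability is therefore at most $5(2n^2)^{-0.9}\le1/n$.

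A centered variable $\zeta$ with $|\zeta|\le1$ satisfies Bennett's bound $Ee^{b\zeta}\le\exp\{\operatorname{Var}(\zeta)(e^b-1-b)\}$ for $b>0$. Apply it to $u_i(X_{ia}-\pi_i)$ with $b=Nx/V\le x$. The logarithm of the left side of (2) is then at most $Nx(e^b-1-b)/b$. Since $(e^b-1-b)/b$ is increasing, (2) follows. □

*Proof of Theorem 1.* The zero vector satisfies (1), so (1) holds at every step. Consequently
$$\sum_u\Phi_p(u)\le(1+1/p)^p\,2^n\le e^n.$$
For a sign vector $u$, discard the factors of $\Phi_p(u)$ outside $S$ and use $\cosh x\ge e^{|x|}/2$. This gives
$$\prod_{j\in S}\frac{\exp\{N\lambda|\langle\alpha_j,u\rangle|-N(e^\lambda-1-\lambda)\}}{2np}\le e^n.$$
Taking logarithms,
$$\frac1d\sum_{j\in S}|\langle\alpha_j,u\rangle|\le\frac\Lambda{N\lambda}+\frac{e^\lambda-1-\lambda}\lambda\le\frac\lambda{2(1-\lambda)}+\frac\lambda2+\frac{\lambda^2}4\le\lambda+\lambda^2.$$
Convexity extends the bound to $[-1,1]^n$.

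For statement 2, note that $\Phi_{a-1}$ is $\mathcal G$-measurable. By (2), $E\{T(\alpha^*,u)|\mathcal G\}\le1$ on $\{V\ge N\}$. Markov's inequality shows that $\alpha^*$ then violates (1) with conditional probability at most $1/n$. With Lemma 1, the program is feasible with probability at least $1-2/n$. □

### A.3. Proofs of Theorem 2 and Corollary 1

Let $n_D$ be the number of observations with $(\mathbf X_i,\mathbf W_i)\in D$. Bernstein's inequality gives
$$P\{n_D>(\epsilon+\lambda)nv\}\le\exp\left\{-\frac{\lambda^2nv}{2(\epsilon+\lambda/3)}\right\}\le e^{-\Lambda}.$$
Hence the event $\Omega:=\{\alpha_a\in\mathcal C_a,\ n_D\le(\epsilon+\lambda)nv\}$ has probability at least $1-3/n$.

Condition on all $(\mathbf X_i,\mathbf W_i)$, whose law does not depend on $t$, and suppose that $\Omega$ holds. Put $M(t):=\sum_i\alpha_{ai}m_t(\mathbf X_i,\mathbf W_i)$. By (C2) and the signs of the weights, every term of $M(t)-M(t')$ is nonnegative for $t>t'$. Each level of $X_a$ has weight at least $1-\lambda-n_D/N$ outside $D$. Therefore
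$$M(t)-M(t')\ge b(t-t'),\qquad b:=1-\epsilon-2.5\lambda\ge1/2.\tag{3}$$

The sum $\sum_i\alpha_{ai}\psi(Y_i)$ has conditional mean $M(t)$. Its conditional variance is at most $\|\alpha_a\|_\infty\|\alpha_a\|_1\le4/N=:\sigma^2$. By Theorem 1, $a$ is dropped only if $\widehat w_a\le\lambda':=\lambda+\lambda^2$. Chebyshev's inequality bounds the conditional probability of this by $h(|M(t)|)$, where
$$h(x):=\min\{1,\ \sigma^2/(x-\lambda')_+^2\}.$$
The function $h$ is nonincreasing, and $\int_0^\infty h=\lambda'+2\sigma$. By (3), the set $\{t:|M(t)|\le x\}$ has length at most $2x/b$. Integrating over the level sets of $h$ and using $|I|\le4$, we obtain
$$\mathcal B\le\frac{2\lambda'+4\sigma}b+\frac{12}n.$$
Both $\sigma$ and $1/n$ are at most $C\lambda\Lambda^{-1/2}$, which proves the bound. For the kernel utility, $\widehat w_a^K\ge|\sum_i\alpha_{ai}\psi(Y_i)|$, and the same argument applies with $K_G\lambda'$ in place of $\lambda'$. □

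Statement 1 of Corollary 1 follows by conditioning on the other parameters and summing over $a$.

For statement 2, the size bound follows by counting. Suppose that $t-t'>4(\lambda'+4\sigma)$. On $\Omega$, inequality (3) forces one of $|M(t)|$ and $|M(t')|$ to exceed $\lambda'+4\sigma$. Since $\lambda\le1/10$ implies $n\ge800$,
$$P_t(a\notin\widehat{\mathcal A})+P_{t'}(a\notin\widehat{\mathcal A})\le1+1/16+3/n<1.2.$$
The values of $t$ with miss probability at least $0.6$ therefore lie in an interval of length $4(\lambda'+4\sigma)\le C\lambda$. Outside it, each sample retains $a$ with probability above $0.4$. By Hoeffding's inequality, fewer than $R/4$ samples do so with probability at most $e^{-2(0.15)^2R}\le e^{-R/25}$. A union bound over $a$ completes the proof. □

### A.4. Proof of Theorem 3

The upper bounds follow from Theorem 2 and $|I|\le4$. For the lower bounds, fix a procedure of size $d$. Use no controls, and let the predictors be independent Bernoulli$(\pi)$, where $\pi(1-\pi)=v$ and $\pi\le1/2$. Then $\pi\le2v$.

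**(I) The cost of sampling.** Put $L_0:=\log(p/d)$, fix $\gamma\in(0,1/2)$, and let
$$\ell:=\min\Big\{\gamma,\ \sqrt{2(1-2\gamma)L_0/(nv)}\Big\}.$$
Under $P_0$, let $Y$ be a fair sign independent of $\mathbf X$. Some index $a$ has $P_0(a\in\widehat{\mathcal A})\le d/p$. The family $m_t=t(x_a-\pi)$, $|t|\le\ell$, is an effect path with $D$ empty. Its likelihood ratio against $P_0$ is $\prod_i\{1+Y_im_t(\mathbf X_i)\}$.

Since $|m_t|\le\gamma$, Taylor's theorem gives
$$E_0(1+Ym_t)^{1+\gamma}\le1+\frac{\gamma(1+\gamma)}{2(1-\gamma)}vt^2.$$
By Hölder's inequality,
$$P_t(a\in\widehat{\mathcal A})\le\exp\left\{\frac{\gamma nv\ell^2}{2(1-\gamma)}-\frac{\gamma L_0}{1+\gamma}\right\}\le e^{-2\gamma^3L_0}.$$
Thus
$$\mathcal B\ge2\ell\left(1-e^{-2\gamma^3L_0}\right).\tag{4}$$
In the setting of statement 2, $L_0\sim\Lambda\sim\log p\to\infty$ and $L_0/(nv)\to0$. Letting $n\to\infty$ and then $\gamma\to0$ in (4) proves that statement.

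**(II) The cost of a short list.** Now let $\ell:=\min\{1/2,\,1/(16\sqrt{dv})\}$. Draw $t_1,\ldots,t_{2d}$ independently and uniformly from $[-\ell,\ell]$. Let $E(Y|\mathbf X)$ be $\sum_{j\le2d}t_jX_j$, truncated to $[-1,1]$. At least half of these $2d$ predictors are always dropped. Hence some $a\le2d$ has miss probability at least $1/2$ on average over the coefficients.

For fixed $\mathbf t_{-a}$, varying $t_a$ satisfies the inequality in (C2) with $c_0=0$ and
$$D=\Big\{x_a=1,\ \Big|\sum_{j\ne a}t_jx_j\Big|>1/2\Big\}.$$
By Chebyshev's inequality, the average of $P(D)$ over $\mathbf t_{-a}$ is at most $8d\pi^2\ell^2/3\le v/24$. So $P(D)\le v/4$ except on a set of $\mathbf t_{-a}$ of probability at most $1/6$. Some $\mathbf t_{-a}$ therefore gives an effect path with $\epsilon=1/4$ and average miss probability at least $1/3$. Along it, $\mathcal B\ge2\ell/3$.

If $p\ge4d^2$, then $L_0\ge\frac14\log(2np)$. Combining the last bound with (4) at $\gamma=1/4$ proves statement 1. □

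## Appendix B: Proofs for the polynomial-time procedures

### B.1. Proof of Theorem 4

**Lemma 2.** *If Step 3 drops $a$ at both $y$ and $y'$, where $\|y\|,\|y'\|\le1$, then*
$$|\langle z_a,y-y'\rangle|\le\frac{10L}\eta+\frac\eta{\sqrt{2N}}\|y-y'\|.$$

*Proof.* Put $x_j:=\eta\langle z_j,r(y)\rangle$ and $\beta_j:=p^{-2}\eta\sinh x_j$. The first-order condition is $y=r+\sum_j\beta_jz_j$. It implies
$$p^{-2}\sum_jx_j\sinh x_j=\langle y-r,r\rangle\le1/4.$$
If $|x|\le L/2$, then $\cosh x\le\sqrt p$. Otherwise $x\sinh x\ge(L/2)\tanh(1/2)\cosh x$. Hence
$$p^{-2}\sum_j\cosh x_j\le p^{-1/2}+1.1/L\le2/L.\tag{5}$$
It follows that $|\langle z_j,r\rangle|\le\log(4p^2)/\eta\le3L/\eta$ and $\|\beta\|_1\le2\eta/L$. Step 3 keeps the $d$ largest $|\beta_j|$, and $\eta\le L\sqrt d$. A dropped index therefore has $|\beta_a|\le2\eta/(Ld)\le2L/\eta$.

The map $r(y)$ is smooth by the implicit function theorem. Put $h_j:=p^{-2}\eta^2\cosh x_j$ and $Q:=\sum_jh_jz_jz_j^\top$. Differentiating in a direction $\dot y$ gives $\dot y=\dot r+Q\dot r$ and $\dot\beta_j=h_j\langle z_j,\dot r\rangle$. In particular, $\dot r^\top Q\dot r\le\|\dot y\|^2/4$. By the Cauchy–Schwarz inequality and (5),
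$$\|\dot\beta\|_1^2\le\Big(\sum_jh_j\Big)\dot r^\top Q\dot r\le\frac{\eta^2}{2L}\|\dot y\|^2.$$
Integrating along the segment gives $\|\beta(y)-\beta(y')\|_1\le\eta\|y-y'\|/\sqrt{2L}$. Finally,
$$\langle z_a,y\rangle=\langle z_a,r\rangle+\beta_a\|z_a\|^2+\sum_{j\ne a}\beta_j\langle z_a,z_j\rangle.$$
Subtract the same identity at $y'$, and use $\|z_a\|\le1$ and $|\langle z_a,z_j\rangle|\le\sqrt{L/N}$. □

*Proof of Theorem 4.* Apply (2) with $u=\pm N\alpha_k$ and $x=\sqrt{L/N}\le1$, for which $e^x-1-x\le x^2$. On $\{V\ge N\}$, this gives
$$P(|\langle\alpha^*,N\alpha_k\rangle|>4x\,|\,\mathcal G)\le2p^{-3}.$$
By a union bound over $k<a$ and Lemma 1, Step 1 is feasible at $a$ with probability at least $1-2/n$. Thus (3) holds for these weights with probability at least $1-3/n$.

Since $F_m$ is affine in $m$, the conditional distribution function of $\widetilde Y_i$ given $(\mathbf X_i,\mathbf W_i)$ is $F_{m_t(\mathbf X_i,\mathbf W_i)}$. Couple all values of $t$ by setting
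$$\widetilde Y_i(t):=F^{-1}_{m_t(\mathbf X_i,\mathbf W_i)}(U_i),$$
where the $U_i$ are independent uniform variables. Because $F'=F(1-F)$,
$$\frac\partial{\partial m}F_m^{-1}(u)=\frac1{2-m\{1-2F(F_m^{-1}(u))\}}\in[1/3,1].$$
The logistic vector $(F^{-1}(U_i))_i$ has norm at most $3\sqrt n$ except with probability $C/n$. In that case $\|y_t\|\le1$ for all $t$.

For $t>t'$, the upper bound on the derivative gives $\|y_t-y_{t'}\|\le B(t-t')/4$. Every term of $M(t)-M(t')$ is nonnegative, so the lower bound gives
$$\langle z_a,y_t-y_{t'}\rangle\ge\frac{\sqrt N}{8\sqrt n}\cdot\frac{M(t)-M(t')}3\ge\sqrt{\frac Nn}\,\frac{t-t'}{48}.$$
By the choice of $\eta$, the last term in Lemma 2 is at most half of the right side. Hence any two values of $t$ at which $a$ is dropped differ by at most $960\sqrt{n/N}\,L/\eta$. Fubini's theorem gives $\mathcal B\le CL/(\eta\sqrt v)+C/n$, which is the claimed bound. □

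### B.2. Proof of Theorem 5

We use three published facts.

* The Lasso residual is the Euclidean projection of the response onto a polyhedron. Its Jacobian is an orthogonal projector almost everywhere (Tibshirani and Taylor, 2012).
* For Lipschitz $f:\mathbb R^n\to\mathbb R^n$ and $G\sim N(0,I_n)$, the second-order Stein identity holds (Bellec and Zhang, 2021):
$$E\{\langle G,f(G)\rangle-\operatorname{div}f(G)\}^2=E\|f(G)\|^2+E\operatorname{tr}\{(\nabla f(G))^2\}.$$
* A convex $1$-Lipschitz function of independent $[0,1]$ variables has variance at most one (Boucheron, Lugosi and Massart, 2013, Theorem 3.17).

We may assume $nv\ge20$, since the bound is otherwise trivial. Let $x_a$ be the $a$th column of $\mathbb X$ and put $y_t:=\mathbf U+tx_a+G$. Let $r(y)$ be the Lasso residual computed without column $a$, and write its Jacobian as $I_n-\Pi(y)$.

Put $h(t):=\langle x_a,r(y_t)\rangle$. If $a$ is dropped, the optimality conditions give $|h(t)|\le\rho$. Almost surely, $h$ is Lipschitz and
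$$h'(t)=\|\{I_n-\Pi(y_t)\}x_a\|^2\ge0$$
for almost every $t$. Therefore $\int\mathbf 1\{|h|\le\rho\}h'\,dt\le2\rho$, and
$$\mathcal B\le\frac{64\rho}{nv}+2\sup_tP\{h'(t)<nv/32\}.\tag{6}$$
Fix $t$. It remains to bound the last probability by $C/(nv^2)$.

**(I) The rank of $\Pi$ is small.** Write $f:=y_t-r(y_t)=\mathbb X_{-a}\widehat\beta$. The optimality conditions give $\rho\|\widehat\beta\|_1=\langle f,r\rangle\le\|y_t\|^2/4$, and hence also $\|f\|\le\|y_t\|$. Except with probability $C/n$, we have $\|y_t\|^2\le4n$ and $\|\mathbb X^\top G\|_\infty\le2\sqrt{n\log p}$. In that case $\langle G,f\rangle\le nv/20$.

The divergence of $f$ in $G$ equals $\operatorname{rank}\Pi$. Conditionally on $(\mathbb X,\mathbf U)$, the Stein identity gives
$$E(\langle G,f\rangle-\operatorname{rank}\Pi)^2\le3n.$$
So $\operatorname{rank}\Pi\le nv/10$ except with probability $C/(nv^2)$.

**(II) The column $x_a$ remains random.** The $N(y,1)$ densities with $|y|\le1$ all dominate a common function of integral $0.3$. Thus $Y+G_1$ can be generated so that, on an event of probability $0.3$ independent of $\mathbf X$, it is drawn independently of $\mathbf X$. Conditioning on this event as well can only reduce the expected conditional variance. Consequently
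$$v_i:=\operatorname{Var}(X_{ia}|\mathbf X_{i,-a},y_{t,i})$$
satisfies $Ev_i\ge0.3v$. The $v_i$ are independent and lie in $[0,1/4]$, so $\sum_iv_i\ge nv/5$ except with probability $C/(nv)$.

Now condition on $(\mathbb X_{-a},y_t)$, and suppose that the conclusions of (I) and (II) hold. The projector $\Pi$ is fixed, and the entries of $x_a$ are independent with variances $v_i$. For $\Delta:=\|(I_n-\Pi)x_a\|$,
$$E\Delta^2\ge\sum_i(1-\Pi_{ii})v_i\ge\frac{nv}5-\frac{nv}{40},\qquad\operatorname{Var}(\Delta)\le1.$$
Hence $(E\Delta)^2\ge nv/8$, and Chebyshev's inequality gives $P(\Delta^2<nv/32)\le32/(nv)$. Substitution in (6) completes the proof. □

## References

ATHEY, S., IMBENS, G. W. and WAGER, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society: Series B* **80** 597–623.

AZADKIA, M. and CHATTERJEE, S. (2021). A simple measure of conditional dependence. *The Annals of Statistics* **49** 3070–3102.

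BARUT, E., FAN, J. and VERHASSELT, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* **111** 1266–1277.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics* **49** 1864–1903.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

BÜHLMANN, P., KALISCH, M. and MAATHUIS, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* **97** 261–278.

ĆEVID, D., BÜHLMANN, P. and MEINSHAUSEN, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research* **21**(232).

CHANDRASEKARAN, G. and KLIVANS, A. (2025). Learning juntas under Markov random fields. Preprint.

CHATTERJEE, A., NIU, Z. and BHATTACHARYA, B. B. (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.

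FAN, J. and LV, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70** 849–911.

FAN, J. and SONG, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics* **38** 3567–3604.

HUANG, Z., DEB, N. and SEN, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *Journal of Machine Learning Research* **23**(216).

JAVANMARD, A. and MONTANARI, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

KALAI, A. T., SAMORODNITSKY, A. and TENG, S.-H. (2009). Learning and smoothed analysis. In *50th IEEE Symposium on Foundations of Computer Science* 395–404.

KALLUS, N. and SANTACATTERINA, M. (2021). Optimal balancing of time-dependent confounders for marginal structural models. *Journal of Causal Inference* **9** 345–369.

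KE, C. (2023). Sufficient variable screening with high-dimensional controls. *Electronic Journal of Statistics* **17** 2139–2179.

KRIVINE, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* **31** 16–30.

LI, F., MORGAN, K. L. and ZASLAVSKY, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* **113** 390–400.

RAGHAVAN, P. (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* **37** 130–143.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics* **48** 1514–1538.

SPENCER, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B* **23** 68–74.

TIBSHIRANI, R. J. and TAYLOR, J. (2012). Degrees of freedom in lasso problems. *The Annals of Statistics* **40** 1198–1232.

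UHLER, C., RASKUTTI, G., BÜHLMANN, P. and YU, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics* **41** 436–463.

WANG, X. and LENG, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society: Series B* **78** 589–611.

WANG, Y. and SHAH, R. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.
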